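# On the best possible rate for pointwise deconvolution of a density on a contour

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation, at a given point, of a density carried by a known closed contour in the plane and observed with Gaussian errors. The density is Hölder continuous of order $\beta\in(0,1]$. On the circle, finite smoothness is known to yield only logarithmic rates. For every $r>0$ we construct a $C^r$ contour, depending on the point and arbitrarily close to the circle, on which an adaptive estimator has mean squared error at most $n^{-\beta/(\beta+\kappa_r)+o(1)}$, where $\kappa_r=(\sqrt{r+1}+\sqrt2)^2$. For $r$ larger than an absolute constant, we prove that no $C^r$ contour admits a better exponent for all large $n$. If the rate is required only along a subsequence of sample sizes, the best exponent is $\beta/(\beta+r+1)$ for every $r>0$.

*Mathematics Subject Classification.* 62G05, 62G20, 65R30.

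*Key words and phrases.* adaptive estimation, deconvolution, linear functionals, minimax risk, singular support.

## 1 Introduction

Let $\rho$ be a known positive $2\pi$-periodic function, and let $z(\varphi)=\rho(\varphi)(\cos\varphi,\sin\varphi)$ be the corresponding contour. The data are
$$Y_i=z(\varphi_i)+w_i,\qquad i=1,\dots,n, \tag{1}$$
where the angles $\varphi_i$ have an unknown density $x$, the errors $w_i$ are $\mathcal N(0,\sigma^2I)$ with known $\sigma>0$, and all these variables are independent. We wish to estimate $x(\varphi_0)$ at a given point. After a rotation, $\varphi_0=0$.

This problem is the motivating example of Goldenshluger & Pereverzev (2001) [henceforth G&P]. They reduce it to an integral equation with a Bessel kernel, and measure smoothness in the Hilbert scale generated by that equation. Under conditions on $x$, on the functional and on the noise covariance, their Theorem 4.1 bounds the risk by a power of $n^{-1}\ln n$. The exponent involves smoothness indices relative to this scale, which itself depends on $\rho$. This leaves open whether a polynomial rate is possible under ordinary smoothness assumptions on $x$, and how fast it can be.

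Earlier work suggests that it is not possible. On the line, Gaussian deconvolution of a finitely smooth density has logarithmic rates [Carroll & Hall (1988), Fan (1991)], and faster rates are obtained for supersmooth densities [Butucea & Tsybakov (2008)]. For model (1) with constant $\rho$, Goldenshluger (2002) computed the minimax risks, which are logarithmic on Sobolev classes. Capitao-Miniconi & Gassiat (2023) attain the same rate with an unknown error distribution. Logarithmic lower bounds also hold for recovering an unknown singular support [Genovese et al. (2012)].

We show that polynomial rates do occur, and we find the best one. For $0<\beta\le1$ and a periodic function $g$, let $\|g\|_\beta$ be the sum of the supremum norm and the Hölder seminorm of order $\beta$. Let $W_\beta(M)$, $M>1/2\pi$, be the set of densities with $\|x\|_\beta\le M$. Put
$$\mathcal R[\hat x;\rho]=\sup_{x\in W_\beta(M)}\mathbb E|\hat x-x(0)|^2,\qquad \mathcal R_*[n;\rho]=\inf_{\hat x}\mathcal R[\hat x;\rho],$$
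and
$$\kappa_r=(\sqrt{r+1}+\sqrt2)^2.$$
With maxima taken over contours of class $C^r$, our results are
$$\max_\rho\ \liminf_{n\to\infty}\frac{-\ln\mathcal R_*[n;\rho]}{\ln n}=\frac{\beta}{\beta+\kappa_r},\qquad r\ge r_0, \tag{2}$$
$$\max_\rho\ \limsup_{n\to\infty}\frac{-\ln\mathcal R_*[n;\rho]}{\ln n}=\frac{\beta}{\beta+r+1},\qquad r>0. \tag{3}$$
Here $r_0$ is an absolute constant, and the inequality "$\ge$" in (2) holds for all $r>0$. Thus any finite smoothness of the contour is compatible with a polynomial rate, whereas infinite smoothness is not. The extremal contours are built for the point $\varphi_0$, and we make no claim about their behavior at other points.

The main work is the inequality "$\le$" in (2). By (3), it cannot be proved by considering one sample size at a time. We show that the irregularities of the contour that help at one sample size must be cancelled, at a price in variance, at all much larger ones. The gap between (2) and (3) resembles the gap between uniform and ordinary exponents in Diophantine approximation [cf. Davenport & Schmidt (1969)].

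Section 2 gives a dual formulation and a first lower bound. Section 3 constructs the contours and the estimator, and Section 4 states the main lower bound. All proofs are collected in Section 5.

## 2 Setup and a first lower bound

Throughout, $s=r+1$ and $\beta\in(0,1]$. We say that the contour is of class $C^r$ if the following holds.

**(A)** The function $\rho$ is positive and periodic, has $\lfloor r\rfloor$ continuous derivatives, and the last of them is Hölder continuous of order $r-\lfloor r\rfloor$.

Let $\rho_0$ be the Taylor polynomial of $\rho$ at $0$ of degree $\lfloor r\rfloor$, and put $h=\rho-\rho_0$ on $[-1,1]$. Let $h_a$ be the Taylor polynomial of $h$ at $a$ of the same degree. Then $h_0=0$ and
$$|h(u)-h_a(u)|\le C|u-a|^r. \tag{4}$$

A small risk forces some entire function, restricted to the contour, to approximate the delta function. This is an instance of the duality between two-point bounds and linear estimators [Donoho & Liu (1991), Polyanskiy & Wu (2019)].

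**Lemma 2.1** *Let (A) hold, and put $\varrho_n=\mathcal R_*^{1/2}[n;\rho]$. For every $n$ there is an entire function $F(u,v)$, whose Taylor coefficients are real and bounded by $C(1+\sqrt n\varrho_n)$, such that*
$$\Big|\int F(u,h(u))g(u)\,du-g(0)\Big|\le C\varrho_n\|g\|_\beta$$
*for all smooth $g$ supported in $[-1,1]$. The constant $C$ does not depend on $n$ or $g$.*

**Theorem 2.1** *Let (A) hold with some $r>0$. Then there is $c>0$ such that $\mathcal R_*[n;\rho]\ge c\,n^{-\beta/(\beta+r+1)}$ for all large $n$. In particular, $\mathcal R_*[n;\rho]\ge n^{-o(1)}$ if $\rho$ is infinitely differentiable.*

## 3 Extremal contours and adaptive estimator

Fix $r>0$ and $c_0>0$. We use one of two sequences, indexed by $j\ge1$:
$$\text{(a)}\quad t_j=\exp(-q^j),\ \ q=1+\sqrt{2/s};\qquad\qquad\text{(b)}\quad t_j=\exp(-j!).$$
Define the contour by
$$\rho^2(\varphi)=1+\sum_{i\ge1}\frac{c_i}{\sin^2\varphi+t_i^2},\qquad c_i=c_02^{-i}t_i^{r+2}. \tag{5}$$
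The function $(\sin^2\varphi+t^2)^{-1}$ is analytic and $O(t^{-2})$ in a strip of width proportional to $t$. Its $C^r$ norm is therefore $O(t^{-r-2})$. Hence (A) holds, and $\rho\to1$ in $C^r$ as $c_0\to0$. For $r\ge2$ and small $c_0$ the contour is strictly convex.

Near the origin, the $j$th term in (5) is a bump of width $t_j$, which can serve as a kernel. The preceding bumps are much larger, but they can be removed exactly. Introduce the polynomials
$$Q_j(\lambda)=\prod_{l<j}(\lambda+t_l^2),\qquad L_j(\lambda)=\sum_{i\ge1}c_i\frac{Q_j(\lambda)-Q_j(-t_i^2)}{\lambda+t_i^2},$$
and, for $z=(z_1,z_2)$,
$$P_j(z)=|z-z(\pi)|^{2\lceil1/r\rceil}\,|z|^{2j-2}\Big[(|z|^2-1)\,Q_j\Big(\frac{z_2^2}{|z|^2}\Big)-L_j\Big(\frac{z_2^2}{|z|^2}\Big)\Big].$$
Then $P_j$ is a polynomial in $z_1,z_2$. Its first factor suppresses the second peak of (5), at $\varphi=\pi$. Let
$$K_j=\frac{P_j}{\int_{-\pi}^{\pi}P_j(z(\varphi))\,d\varphi},\qquad K_j^\sharp(y)=\mathbb EK_j(y+\imath w'),\qquad \hat x_j=\frac1n\sum_{i=1}^nK_j^\sharp(Y_i),$$
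where $w'\sim\mathcal N(0,\sigma^2I)$ and $K_j$ is extended to $\mathbb C^2$ as a polynomial. Thus $K_j^\sharp$ is the classical Hermite unbiased estimator of $K_j$.

The index $j$ is selected by Lepski's (1990) method, in the form given by Goldenshluger & Lepski (2011). Put
$$V_j=t_j^{-s}\prod_{l<j}t_l^{-2},\qquad J=\max\{j:V_j\le n\},\qquad \varsigma_j=n^{-1/2}V_j\exp(\sqrt{\ln n}).$$
Let $\hat\jmath$ minimize
$$A_j=\max_{j\le i\le J}\big(|\hat x_i-\hat x_j|-2\varsigma_i\big)_++2\varsigma_j$$
over $j\le J$, and set $\hat x_+=\hat x_{\hat\jmath}$. Neither the contour nor the estimator depends on $\beta$ or $M$.

**Theorem 3.1** *Let $r>0$, $c_0>0$, and let $\rho$ be given by (5). For every $\beta\in(0,1]$ and $M>1/2\pi$:*

*(a) with sequence (a), $\mathcal R[\hat x_+;\rho]\le n^{-\beta/(\beta+\kappa_r)+o(1)}$ as $n\to\infty$;*

*(b) with sequence (b), $\mathcal R[\hat x_+;\rho]\le n^{-\beta/(\beta+r+1)+o(1)}$ along a subsequence of $n$.*

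## 4 Optimality of the exponent

The next theorem is our main result. It applies to every contour of class $C^r$ and to all estimators.

**Theorem 4.1** *There is an absolute constant $r_0$ with the following property. Let (A) hold with $r\ge r_0$, and let $\beta\in(0,1]$, $M>1/2\pi$ and $0<\kappa<\kappa_r$. Then*
$$\mathcal R_*[n;\rho]>n^{-\beta/(\beta+\kappa)}\qquad\text{for infinitely many }n.$$

Theorems 3.1(a) and 4.1 give (2), and Theorems 2.1 and 3.1(b) give (3). The latter pair also shows that "infinitely many" cannot be replaced by "all large".

The origin of $\kappa_r$ is visible in $V_j$. Using the bump of width $t_j$ costs $t_j^{-s}$, and cancelling an earlier bump costs $t_l^{-2}$. Closely spaced scales make cancellation expensive, while widely spaced scales leave some sample sizes without a suitable kernel. The balance is
$$\min_{0<\xi<1}\Big(\frac s\xi+\frac2{1-\xi}\Big)=\kappa_r,\qquad\text{attained at }\xi=1/q. \tag{6}$$
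The proof of Theorem 4.1 shows that any contour with a nearly optimal rate has such a sequence of scales and must pay these costs.

**Remark** We have not tried to make $r_0$ small. For $r<r_0$ we only know that the supremum over contours of the lower limit in (2) lies between $\beta/(\beta+\kappa_r)$ and $\beta/(\beta+r+1)$. Hölder classes with $\beta>1$ inherit polynomial rates from Theorem 3.1, but we do not determine their best exponent.

## 5 Proofs

### 5.1 Duality

**Proof of Lemma 2.1** Let $\phi$ be the density of the errors, and put $\mathcal Ag(y)=\int\phi(y-z(\varphi))g(\varphi)\,d\varphi$. Let $x_0=1/2\pi$ and $y_0=\mathcal Ax_0$, and let $\|\cdot\|_*$ be the norm of $L_2(1/y_0)$.

We use the two-point inequality of Brown & Low (1996). If $x_0,x_1\in W_\beta(M)$ and the $\chi^2$-divergence between the corresponding laws of $Y_1$ is at most $1/n$, then $\varrho_n\ge|x_1(0)-x_0(0)|/(1+\sqrt e)$.

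If $\int g=0$ and $C$ is large, this applies to $x_1=x_0+g/(C\|g\|_\beta+\sqrt n\|\mathcal Ag\|_*)$. For general $g$, apply it to $g-x_0\int g$ and note that $|\int g|\le\|\mathcal Ag\|_*$. We obtain
$$|g(0)|\le C\varrho_n\|g\|_\beta+C(1+\sqrt n\varrho_n)\|\mathcal Ag\|_*.$$
The Hahn–Banach theorem, applied to the subspace of pairs $(g,\mathcal Ag)$, yields a real $\psi\in L_2(y_0)$ of norm at most $C(1+\sqrt n\varrho_n)$ such that
$$\Big|g(0)-\int\psi\,\mathcal Ag\Big|\le C\varrho_n\|g\|_\beta.$$

Now $\int\psi\,\mathcal Ag=\int\Psi(z(\varphi))g(\varphi)\,d\varphi$, where $\Psi=\psi*\phi$. Since $y_0(y)\ge c\exp\{-(|y|+\|\rho\|_\infty)^2/2\sigma^2\}$, the norm $\|\phi(\cdot-z)\|_*$ is locally bounded in $z\in\mathbb C^2$. Thus $\Psi$ is entire and is $O(1+\sqrt n\varrho_n)$ on bounded sets. Take
$$F(u,v)=\Psi\big((\rho_0(u)+v)\cos u,\ (\rho_0(u)+v)\sin u\big)$$
and apply Cauchy's inequalities on the unit bidisc. ■

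**Proof of Theorem 2.1** Let $\chi$ be smooth, supported in $[-1,1]$, orthogonal to polynomials of degree at most $r$, and satisfy $\chi(0)=1$. For small $t$, the function $F(u,h(u))$ differs on $[-t,t]$ from such a polynomial by at most $C(1+\sqrt n\varrho_n)t^r$. Lemma 2.1 with $g=\chi(\cdot/t)$ gives
$$1\le C\varrho_nt^{-\beta}+C(1+\sqrt n\varrho_n)t^{s}.$$
Choose $t=n^{-1/(2\beta+2s)}$, so that $\sqrt n\,t^s=t^{-\beta}$. Then $\varrho_n\ge ct^\beta$ for large $n$. ■

### 5.2 Upper bounds

In this subsection constants do not depend on $j$, $k$ or $n$.

**Lemma 5.1** *Uniformly in $x\in W_\beta(M)$, $j\ge1$ and $k\ge2$,*
$$|\mathbb E\hat x_j-x(0)|\le C^jt_j^\beta\ln(1/t_j),\qquad \big(\mathbb E|\hat x_j-\mathbb E\hat x_j|^k\big)^{1/k}\le(Cjk)^{Cj}n^{-1/2}V_j.$$

**Proof** Since $Q_j(-t_i^2)=0$ for $i<j$, (5) gives
$$P_j(z(\varphi))=\rho^{2j-2}(\varphi)\sum_{i\ge j}c_iQ_j(-t_i^2)\,U_i(\varphi),\qquad U_i(\varphi)=\frac{|z(\varphi)-z(\pi)|^{2\lceil1/r\rceil}}{\sin^2\varphi+t_i^2}.$$
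All terms are nonnegative. The numerator of $U_i$ is bounded away from zero near $0$ and is $O(\sin^2\varphi)$ near $\pm\pi$. Hence
$$\int U_i\ge c/t_i,\qquad \int|\varphi|^\beta U_i\le Ct_i^{\beta-1}\ln(1/t_i).$$
Therefore $K_j(z(\cdot))$ is a probability density whose absolute moment of order $\beta$ is at most $C^jt_j^\beta\ln(1/t_j)$.

The two coordinates of $w_1+\imath w'$ are independent rotation invariant complex variables. So $\mathbb E\hat x_j=\int K_j(z(\varphi))x(\varphi)\,d\varphi$, and the first bound follows.

As $\sup_lt_{l+1}/t_l<1$, we have $Q_j(-t_j^2)\ge C^{-j}\prod_{l<j}t_l^2$. The term $i=j$ then gives $\int P_j(z(\varphi))\,d\varphi\ge C^{-j}/V_j$. The degree of $P_j$ is $O(j)$, and the absolute values of its coefficients sum to at most $C^j$. Gaussian moment bounds give $(\mathbb E|K^\sharp_j(Y_1)|^k)^{1/k}\le(Cjk)^{Cj}V_j$. The Marcinkiewicz–Zygmund inequality, whose constant is $O(\sqrt k)$, completes the proof. ■

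**Proof of Theorem 3.1** Let $\Omega$ be the event that $|\hat x_j-\mathbb E\hat x_j|\le\varsigma_j$ for all $j\le J$. Since $J=O(\ln\ln n)$, Lemma 5.1 with $k=\ln n$ gives
$$\mathbb P(\Omega^c)\le J\exp\{-\tfrac12(\ln n)^{3/2}\}$$
for large $n$. The fourth moments of the $\hat x_j$, $j\le J$, are bounded by a power of $n$. So $\Omega^c$ contributes $o(1/n)$ to the risk.

Let $B_j=\max_{j\le i\le J}|\mathbb E\hat x_i-x(0)|\le n^{o(1)}t_j^\beta$. On $\Omega$ we have $A_j\le2B_j+2\varsigma_j$. Moreover, $|\hat x_+-\hat x_j|\le A_{\hat\jmath}+A_j\le2A_j$ always. Thus $|\hat x_+-x(0)|\le5(B_j+\varsigma_j)$ on $\Omega$, and
$$\mathcal R[\hat x_+;\rho]\le n^{o(1)}\min_{j\le J}\big(t_j^{2\beta}+V_j^2/n\big).$$

For sequence (a), $V_j\le t_{j-1}^{-\kappa_r}$, because $sq+2q/(q-1)=\kappa_r$. Choose $j$ with $t_j\le n^{-1/(2\beta+2\kappa_r)}<t_{j-1}$. For sequence (b), $V_j=t_j^{-s-o(1)}$, and we take $n=\lceil t_j^{-2(\beta+s)}\rceil$. In both cases $j\le J$ for large $n$, and the stated bounds follow. ■

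### 5.3 Main lower bound: preliminaries

For the rest of the paper we suppose, contrary to Theorem 4.1, that
$$\mathcal R_*[n;\rho]\le n^{-\beta/(\beta+\kappa)}\quad\text{for all large }n, \tag{7}$$
with some $\kappa<\kappa_r$. Increasing $\kappa$, we may assume that $\kappa\ge s$. We take $r$ larger than a suitable absolute constant without further comment. In particular,
$$\Lambda:=\kappa-s\le3\sqrt r.$$

Only exponents will matter. To keep track of them we use Robinson's asymptotic field [Lightstone & Robinson (1975)] and the standard calculus of Gauss norms and Newton polygons [e.g., Baker & Rumely (2010)]. We recall everything that is needed.

Fix a free ultrafilter on the integers $T\ge2$. The *size* of a complex sequence $c=(c_T)$ is $\langle c\rangle=\lim\log_T|c_T|$, the limit being taken along the ultrafilter. Sequences of size less than $+\infty$, modulo those of size $-\infty$, form a field $\mathbb K$, in which
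$$\langle cc'\rangle=\langle c\rangle+\langle c'\rangle,\qquad\langle c+c'\rangle\le\max(\langle c\rangle,\langle c'\rangle).$$
Factoring a monic polynomial for each $T$ shows that $\mathbb K$ is algebraically closed. Elements of size at most $0$, modulo those of negative size, form the residue field $\Bbbk\supset\mathbb C$. Complex conjugation acts on both fields, and "real" means invariant under it.

A *disc* is a set $D=D(a,\ell)=\{u\in\mathbb K:\langle u-a\rangle\le-\ell\}$ with real center $a\in\mathbb K$ and $\ell\in\mathbb R$. For a nonzero polynomial $R$ over $\mathbb K$, let $\langle R\rangle_D$ be the largest size of a coefficient of $R(a+T^{-\ell}X)$. Dividing by $T^{\langle R\rangle_D}$ and taking residues gives the *reduction* $\tilde R\in\Bbbk[X]$, which is nonzero. We put $\langle0\rangle_D=-\infty$.

Size and reduction respect products, so they extend to rational functions. If $R=c\prod(u-\zeta)^{m_\zeta}$, then
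$$\langle R\rangle_D=\langle c\rangle+\sum_\zeta m_\zeta\max(-\ell,\langle a-\zeta\rangle),\qquad \tilde R=\mathrm{const}\cdot\prod_{\zeta\in D}(X-X_\zeta)^{m_\zeta}, \tag{8}$$
where $X_\zeta$ is the residue of $T^\ell(\zeta-a)$. We write $\langle R\rangle_\tau$ when $D=D(0,\tau)$.

A statement holds at *generic points* of $D$ if it holds at $u=a+T^{-\ell}X$ for all but finitely many $X\in\mathbb R$. From (8) we read off two facts.

**(D1)** At generic points, $\langle R(u)\rangle=\langle R\rangle_D$, and $T^{-\langle R\rangle_D}R(u)$ has residue $\tilde R(X)$. If $R$ has no poles in $D$, then $\tilde R$ is a polynomial and $\langle R(u)\rangle\le\langle R\rangle_D$ for every $u\in D$.

**(D2)** The function $\ell\mapsto\langle R\rangle_{D(a,\ell)}$ is continuous and piecewise affine. Its left slope is $-\deg\tilde R$, where the degree is that of the numerator minus that of the denominator. Its right slope is minus the order of vanishing of $\tilde R$ at $0$.

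Being Lipschitz, $h$ acts on real elements of negative size. By (4),
$$\langle h(u)-h_a(u)\rangle\le-r\ell\quad\text{for real }u\in D(a,\ell), \tag{9}$$
whenever $\langle a\rangle<0<\ell$.

For $\alpha>1$, apply Lemma 2.1 and (7) with $n=\lceil T^{2\alpha(\beta+\kappa)}\rceil$. Truncate the Taylor series at a sufficiently large degree, independent of $T$. This gives a real polynomial
$$F(u,v)=\sum_bf_b(u)v^b$$
with coefficients $O(T^{\kappa\alpha})$, such that
$$\int F(u,h(u))g(u)\,du=g(0)+O(T^{-\alpha\beta}\|g\|_\beta) \tag{10}$$
for smooth $g$ supported in $[-T^{-1/2},T^{-1/2}]$. We call $F$ the *kernel of level $\alpha$*, and regard it also as a polynomial over $\mathbb K$.

**Lemma 5.2** *The kernel of level $\alpha$ has the following properties.*

*(a) $\langle F(u,h(u))\rangle\le2\alpha$ for every real $u\in D(0,1)$.*

*(b) Let $1\le\tau<\alpha\le3\tau/2$, and let $p$ be a real rational function without poles in $D(0,\tau)$. If $\langle u(h-p)(u)\rangle\le-\mu$ for all real $u\in D(0,\tau)$, then $\langle f_1\rangle_\tau\ge\mu$.*

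*(c) $\langle f_1\rangle_\alpha\ge s\alpha$.*

**Proof** (a) Put $\ell=\kappa\alpha/s\in[\alpha,3\alpha/2]$. Take $g=T^\ell\chi(T^\ell(\cdot-u))$, where $\chi$ is a smooth compactly supported kernel reproducing polynomials of sufficiently high degree. Replacing $h$ by $h_u$ shows that the integral in (10) equals $F(u,h(u))+O(T^{\kappa\alpha-r\ell})$. Here $\kappa\alpha-r\ell=\ell$. The right side of (10) is $O(T^{\ell+\beta(\ell-\alpha)})=O(T^{2\alpha})$.

(b) Expand the partial fractions of $p$ at $0$. On $D(0,\tau)$ the size of the Taylor remainder tends to $-\infty$ with the degree, so we may assume that $p$ is a polynomial.

On the interval $I=[-T^{-\tau},T^{-\tau}]$, the maximum of $|u(h-p)|$ has size at most $-\mu$, by the hypothesis applied to the sequence of maximizers. The maximum of $|h-p|$ has size less than $+\infty$. Splitting the integral at $|u|=T^{-k}$ with $k$ large gives $\langle\int_I|h-p|\rangle\le-\mu$.

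Now take $g=\chi(T^\tau u)$, where $\chi$ is supported in $[-1,1]$, $\chi(0)=1$, and $\chi$ has enough vanishing moments to annihilate $f_0+f_1p$. The terms with $b\ge2$ contribute $O(T^{\kappa\alpha-(2r+1)\tau})=o(1)$ to (10). The error term in (10) is also $o(1)$. Hence $\int f_1(h-p)g\to1$, which proves (b).

(c) Apply (b) with $p=0$ and $\mu=s\tau$, and let $\tau\uparrow\alpha$. ■

### 5.4 The scales of the contour

The next lemma shows that below any given scale the contour has a dominant bump, whose shape is rational with a pair of non-real poles. One should think of $T^{-\tau}$ as its scale, $T^{-\ell}$ as its width, and $T^{\tau-\mu}$ as its height.

**Lemma 5.3** *For every $\tau_-\ge1$ there are numbers $\tau>\tau_-$ and $\mu$, real rational functions $p$ and $H$, and a disc $D=D(a,\ell)$ with the following properties.*

*(i) The function $p$ has no poles of size less than $-\tau_-$, and $\langle u(h-p)(u)\rangle\le-\mu$ for all real $u$ with $\langle u\rangle<-\tau_-$.*

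*(ii) We have $\max(\langle a\rangle,-\ell)=-\tau$, and $a=0$ if $\ell=\tau$.*

*(iii) We have $\langle H\rangle_D=\tau-\mu$, the reduction $\tilde H$ has two distinct non-real poles, and $\langle(h-p-H)(u)\rangle<\tau-\mu$ at generic points of $D$.*

*(iv) We have $\tau+r\ell\le\mu\le\kappa\tau_-$.*

**Proof** Put $\alpha=3\tau_-/2$ and $\nu=1.4\,r\tau_-$, so that $\kappa\tau_-<\nu<r\alpha$. Call $D(a,\ell)$ *admissible* if $\langle a\rangle<-\tau_-$ and $\tau_-<\ell\le\alpha$.

$1^0$. We first approximate $h$ by a rational function. Let $F$ be the kernel of level $\alpha$. For real $u\in D(0,\tau_-)$, the terms $f_bh^b$ with $b\ge2$ have size at most $\kappa\alpha-2r\tau_-<0$. Lemma 5.2(a) therefore gives $\langle(f_0+f_1h)(u)\rangle\le2\alpha$.

The function $t\mapsto\langle f_1\rangle_t$ is convex and nonincreasing. It is at most $\kappa\alpha$ at $0$, and at least $s\alpha$ at $\tau_-$ by Lemma 5.2(c). By (D2), $f_1$ has at most $\Lambda\alpha/\tau_-$ zeros in $D(0,\tau_-)$. By (8), $\langle f_1\rangle_D\ge(s-\Lambda/2)\alpha$ on every admissible disc. Hence $R=-f_0/f_1$ satisfies
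$$\langle(h-R)(u)\rangle\le(2-s+\Lambda/2)\alpha\le-\nu \tag{11}$$
at generic points of every admissible disc.

$2^0$. Write $R=p+H$, where $H$ is the sum of the principal parts of $R$ at the poles of size less than $-\tau_-$. Both functions are real. Put $E=uH$, and let $-\mu$ be the supremum of $\langle E\rangle_D$ over admissible discs. By (9) and (11),
$$\langle E-u(h_a-p)\rangle_{D(a,\alpha)}\le-\nu\qquad\text{for all real }a\text{ with }\langle a\rangle<-\tau_-. \tag{12}$$
The function $u(h_a-p)$ has no poles in $D(a,\alpha)$. Evaluating it at $a$ and using (D1), we get
$$\langle a(h-p)(a)\rangle\le-\min(\mu,\nu).$$
Lemma 5.2(b), applied to kernels whose levels decrease to $\tau_-$, yields $\min(\mu,\nu)\le\kappa\tau_-$. Hence $\mu\le\kappa\tau_-<\nu$. In particular $H\ne0$, and (i) holds.

$3^0$. The supremum defining $\mu$ is attained. Indeed, let $Z$ consist of $0$ and the zeros and poles of $E$. By (8), an admissible disc can be enlarged until it meets $Z$ without changing $\langle E\rangle_D$, and it remains admissible. A disc containing $\zeta$ can be centered at $\operatorname{Re}\zeta$. So finitely many centers suffice.

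For each center, $\langle E\rangle_D$ is continuous in $\ell\in(\tau_-,\alpha]$. It is nondecreasing for $\ell$ near $\tau_-$, because the disc then contains all poles of $E$, and $\deg E\le0$. This proves that a maximizing disc exists.

$4^0$. On a maximizing disc, $\deg\tilde E\le0$ by (D2). Also $\tilde E$ has no real pole. For $\ell<\alpha$ this follows from (D2), after moving the center to a real lift of the pole. For $\ell=\alpha$ it follows from (12), which shows that $\tilde E$ is a polynomial. Since $\tilde E$ is real, it is either constant or has two conjugate non-real poles.

Suppose that $\tilde E$ is constant on every maximizing disc. For the center $a$ of such a disc, (D2) shows that the set of maximizing $\ell$ is open and closed in $(\tau_-,\alpha]$, so it is the whole interval. For $\ell$ near $\tau_-$ we have $D(a,\ell)=D(0,\ell)$. Repeating the argument with center $0$, we find that $D(0,\alpha)$ is maximizing. On that disc, (12) shows that $\tilde E$ is the reduction of $-up$, which vanishes at $0$. This is a contradiction.

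Choose, then, a maximizing disc $D$ on which $\tilde E$ has non-real poles, centered at $0$ if it contains $0$. Put $\tau=-\langle u\rangle_D$. Then (ii) holds, and (iii) follows from (11). Finally, if $\tau-\mu>-r\ell$, then (9) and (iii) would make $\tilde H$ the reduction of $h_a-p$, which is a polynomial. This proves (iv). ■

Starting from $\tau_0=1$, apply the lemma repeatedly with $\tau_-=\tau_{m-1}$. Denote the resulting objects by $\tau_m,\mu_m,p_m,H_m,D_m,\ell_m$, $m\ge1$. Put
$$\Delta_m=\tau_m-\tau_{m-1},\qquad\delta_m=\mu_m-s\tau_m.$$
The number $\delta_m$ measures how far the bump falls short of the largest height allowed at its scale. By (ii) and (iv),
$$0\le r(\ell_m-\tau_m)\le\delta_m\le\Lambda\tau_m. \tag{13}$$

The sequence $\mu_m$ is nondecreasing. Indeed, if $\mu_{m+1}<\mu_m$, then (i) and (iii) would make $\tilde H_{m+1}$ the reduction of $p_m-p_{m+1}$, which has no poles in $D_{m+1}$.

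Applying (i) at generic points of the discs $D(0,t)$, and using continuity in $t$ at the endpoints, we also obtain
$$\langle p_m\rangle_t\le-rt\quad(\tau_{m-1}\le t\le\tau_m),\qquad\langle p_{m+1}-p_m\rangle_{\tau_m}\le\tau_m-\mu_m. \tag{14}$$

### 5.5 The cost of cancelling a bump

For $G=\sum_bG_b(u)v^b$ with rational coefficients, put
$$\langle G\rangle_{D,\lambda}=\max_b\big(\langle G_b\rangle_D-b\lambda\big).$$
The reduction of $G$ on $(D,\lambda)$ is $\sum\tilde G_b(X)Y^b$, summed over the maximizing $b$. The substitution $v\mapsto v+p(u)$ preserves $\langle G\rangle_{D,\lambda}$ if $\langle p\rangle_D\le-\lambda$, since neither it nor its inverse can increase this quantity.

Given the kernel $F$ of level $\alpha$, define
$$N(t)=\langle\partial_vF\rangle_{D(0,t),\,rt},\qquad S_m=\frac{N(\tau_{m-1})-N(\tau_m)}{\Delta_m}.$$
The function $N$ is convex and nonincreasing, $N(0)\le\kappa\alpha$, and $N(t)\ge\langle f_1\rangle_t$. Thus $S_m\ge S_{m+1}\ge0$. By Lemma 5.2(c) and convexity,
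$$N(\tau_m)\ge s\alpha,\qquad S_m\le\Lambda\alpha/\tau_m\qquad\text{if }\tau_m\le\alpha. \tag{15}$$

The key step shows that each earlier bump changes the slope of $N$ by $2$, up to an error proportional to $\delta_m$. Put $\eta_m=\delta_m(\Delta_m^{-1}+\Delta_{m+1}^{-1})$.

**Lemma 5.4** *If $\tau_m\le\alpha$ and $N(\tau_m)\ge\mu_m+11\alpha$, then*
$$S_m-S_{m+1}\ge2-\lfloor S_m/r\rfloor\,\eta_m.$$

**Proof** We drop the index $m$ from $\tau,\mu,\delta,\ell,D,H$, and put $\lambda=\mu-\tau=r\tau+\delta$. Let
$$G(u,v)=\partial_vF(u,p_m(u)+v),\qquad G^+(u,v)=\partial_vF(u,p_{m+1}(u)+v).$$
By (14), $N$ can be computed from $G$ on $[\tau_{m-1},\tau]$ and from $G^+$ on $[\tau,\tau_{m+1}]$. By (8) and Lemma 5.3(i), the functions $t\mapsto\langle G_b\rangle_t$ and $t\mapsto\langle G_b^+\rangle_t$ are convex on these respective intervals.

$1^0$. Choose $b_0$ with $\langle G_{b_0}\rangle_\tau-rb_0\tau=N(\tau)$, and let $a_0$ be the number of zeros of $G_{b_0}$ in $D(0,\tau)$. Convexity and (D2) give $a_0+rb_0\le S_m$. Consequently,
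$$\langle G\rangle_{D(0,\tau),\lambda}\ge N(\tau)-\lfloor S_m/r\rfloor\delta. \tag{16}$$
By (8), (13) and (15), we also have
$$\langle G\rangle_{D,\lambda}\ge N(\tau)-b_0\delta-a_0(\ell-\tau)\ge N(\tau)-S_m\delta/r\ge N(\tau)-9\alpha.$$
It follows that
$$\langle F(u,p_m+v)\rangle_{D,\lambda}\ge\langle G\rangle_{D,\lambda}-\lambda\ge2\alpha+\tau. \tag{17}$$

$2^0$. Let $\Phi(X,Y)$ be the reduction of $F(u,p_m+v)$ on $(D,\lambda)$. It is a nonzero polynomial. At generic points of $D$, the element $T^\lambda(h-p_m)(u)$ has residue $\tilde H(X)$. Comparing (17) with Lemma 5.2(a), we obtain
$$\Phi(X,\tilde H(X))=0.$$
Thus $\Phi$ depends on $Y$. By Gauss's lemma, its leading coefficient in $Y$ is divisible by the denominator of $\tilde H$. The same is true of $\partial_Y\Phi$, which is the reduction of $G$ on $(D,\lambda)$.

$3^0$. Let $\Gamma(X,Y)$ be the reduction of $G$ on $(D(0,\tau),\lambda)$, and let $\Gamma_b(X)Y^b$ be its leading term in $Y$. We claim that $\Gamma_b$ has at least two nonzero roots, counted with multiplicity.

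If $\ell=\tau$, then $\Gamma=\partial_Y\Phi$, and the non-real poles of $\tilde H$ are such roots.

If $\ell>\tau$, then $T^\tau u$ has the same nonzero residue $X_0$ for all $u\in D$. For all but finitely many $Y\in\mathbb R$, the function $G(\cdot,T^{-\lambda}Y)$ has reduction $\Gamma(\cdot,Y)$ on $D(0,\tau)$, and reduction $\partial_Y\Phi(\cdot,Y)$, of degree at least two, on $D$. It therefore has at least two zeros in $D$. It has no poles in $D(0,\tau)$, so (8) shows that $(X-X_0)^2$ divides $\Gamma(\cdot,Y)$. This holds for infinitely many $Y$, and hence $(X-X_0)^2$ divides $\Gamma_b$.

$4^0$. We have
$$G_b^+=\sum_{k\ge b}\binom kbG_k\,(p_{m+1}-p_m)^{k-b}.$$
By (14) and the choice of $b$, the terms with $k>b$ have smaller size than $G_b$ on $D(0,\tau)$. So $G_b$ and $G_b^+$ have the same size and the same reduction $\Gamma_b$ there.

Let $a_2$ be the degree of $\Gamma_b$ and $a_1$ its order at $0$. By $3^0$, $a_2-a_1\ge2$. By (16), $\langle G_b\rangle_\tau-rb\tau\ge N(\tau)-\lfloor S_m/r\rfloor\delta$. Convexity and (D2) now give
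$$\begin{aligned}
N(\tau_{m-1})&\ge N(\tau)-\lfloor S_m/r\rfloor\delta+(a_2+rb)\Delta_m,\\
N(\tau_{m+1})&\ge N(\tau)-\lfloor S_m/r\rfloor\delta-(a_1+rb)\Delta_{m+1}.
\end{aligned}$$
Divide by $\Delta_m$ and $\Delta_{m+1}$ respectively, and add. ■

**Lemma 5.5** *For every $t\ge1$, at most $5\sqrt r$ of the numbers $\tau_m$, $m\ge1$, lie in $[t,2t]$. Consequently $\tau_m\to\infty$, and for $1\le m\le j$,*
$$\sum_{i=1}^j\tau_i\le10\sqrt r\,\tau_j,\qquad j-m+1\le5\sqrt r\Big(1+\log_2\frac{\tau_j}{\tau_m}\Big). \tag{18}$$

**Proof** Use the kernel of level $\alpha=3t$. For $\tau_m\in[t,2t]$, (15) gives
$$N(\tau_m)\ge3st\ge2\kappa t+33t\ge\mu_m+11\alpha,\qquad S_m\le3\Lambda<r.$$
Lemma 5.4 yields $S_m-S_{m+1}\ge2$. So there are at most $3\Lambda/2$ such indices. Summation over dyadic intervals gives (18). ■

Call an index $j$ *separated* if $\mu_{j+1}\ge\mu_j+12\tau_j$.

**Lemma 5.6** *For every separated $j$,*
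$$\mu_{j+1}+\sum_{m=1}^j\omega_{j,m}\tau_m\le\kappa\tau_j,\qquad \omega_{j,m}=\Big(2-\Big\lfloor\frac{2(j-m+1)}r\Big\rfloor\eta_m\Big)_+.$$

**Proof** Use a kernel of level $\alpha\in(\tau_j,\frac{12}{11}\tau_j]$. Lemma 5.2(b), with $p=p_{j+1}$ and $\tau\in(\tau_j,\alpha)$, gives $N(\tau_j)\ge\mu_{j+1}$. As $\mu_m$ is nondecreasing, Lemma 5.4 applies to all $m\le j$.

We show by downward induction that $S_m\ge\sum_{i=m}^j\omega_{j,i}$, starting from $S_{j+1}\ge0$. If $S_m\ge2(j-m+1)$, there is nothing to prove. Otherwise Lemma 5.4 and $S_m\ge S_{m+1}$ give $S_m\ge S_{m+1}+\omega_{j,m}$.

By convexity,
$$\kappa\alpha\ge N(0)\ge N(\tau_j)+S_1\tau_1+\sum_{m=2}^jS_m\Delta_m\ge\mu_{j+1}+\sum_{m=1}^j\omega_{j,m}\tau_m.$$
Let $\alpha\downarrow\tau_j$. ■

### 5.6 Proof of Theorem 4.1

If every index were separated and every $\delta_m$ vanished, Lemma 5.6 would read $s\tau_{j+1}+2\sum_{m\le j}\tau_m\le\kappa\tau_j$, and this leads to (6). We show that departures from this case cost more than they save. Below, $c$ and $C$ are positive absolute constants.

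$1^0$. If no separated index lies strictly between $j$ and $j'>j$, then
$$\mu_{j'}\le\mu_{j+1}+12\sum_{j<m<j'}\tau_m. \tag{19}$$
By Lemma 5.3(iv) and (18), this gives $s\tau_{j'}\le\kappa\tau_j+120\sqrt r\,\tau_{j'}$. Hence $\tau_{j'}\le(1+C/\sqrt r)\tau_j$. Since $\tau_m\to\infty$, there are infinitely many separated indices $j_1<j_2<\cdots$.

Put $\theta_k=\tau_{j_k}$ and, for $k\ge2$,
$$d_k=\delta_{j_k},\qquad e_k=\sum_{j_{k-1}<m<j_k}\tau_m,\qquad\varepsilon_k=d_k+e_k.$$
Then
$$1<\theta_{k+1}/\theta_k\le1+C/\sqrt r\le2,\qquad\varepsilon_k\le C\sqrt r\,\theta_k. \tag{20}$$
By (18) and (20), the radius of convergence $\xi_0$ of $\sum\theta_k\xi^k$ satisfies
$$1-C/\sqrt r\le\xi_0\le1-c/\sqrt r. \tag{21}$$

$2^0$. Let $i=k-l\ge2$ with $l\ge0$, and let $j_{i-1}<m\le j_i$. By (18) and (20), $j_k-m+1\le C(\sqrt r+l)$. So the integer part in $\omega_{j_k,m}$ vanishes for $l<cr$, and is at most $Cl/r$ otherwise. We claim that for $l\ge cr$,
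$$(2-\omega_{j_k,j_i})\theta_i\le Cl(\varepsilon_i+\varepsilon_{i+1}). \tag{22}$$

This is clear from (20) if $\varepsilon_i+\varepsilon_{i+1}\ge\theta_{i-1}$. Otherwise the sums $e_i$ and $e_{i+1}$ are empty, so that $j_{i\pm1}=j_i\pm1$. Since $j_{i-1}$ and $j_i$ are separated,
$$s(\theta_i-\theta_{i-1})\ge12\theta_{i-1}-d_i\ge\theta_i,\qquad s(\theta_{i+1}-\theta_i)\ge12\theta_i-d_{i+1}\ge\theta_i.$$
Thus $\eta_{j_i}\theta_i\le2sd_i$, and (22) follows.

$3^0$. By (6) and $\kappa<\kappa_r$, we can fix an integer $L\ge9$ such that
$$s/\xi_0+2\sum_{l=0}^L\xi_0^l>\kappa. \tag{23}$$
Inequality (19) gives $\mu_{j_k+1}\ge s\theta_{k+1}+d_{k+1}-12e_{k+1}$. Insert this and the bounds of $2^0$ into Lemma 5.6, and discard some nonnegative terms on the left. For $k\ge L+2$ we obtain
$$\begin{aligned}
s\theta_{k+1}+2\sum_{l=0}^L\theta_{k-l}-\kappa\theta_k&+d_{k+1}-12e_{k+1}+2\sum_{l=0}^9e_{k-l}\\
&\le C\sum_{cr\le l\le k-2}l\,(\varepsilon_{k-l}+\varepsilon_{k-l+1}).
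\end{aligned}$$

Let $\xi_0<\xi\le(1+\xi_0)/2$. Multiply by $\xi^k$ and sum over $L+2\le k\le K$. With
$$\Theta_K=\sum_{k=2}^K\theta_k\xi^k,\qquad\gamma=2C\sum_{l\ge cr}l\xi^{l-1},$$
the result is
$$\begin{aligned}
\Big(\frac s\xi+2\sum_{l=0}^L\xi^l-\kappa\Big)\Theta_K&+\Big(\frac1\xi-\gamma\Big)\sum_{k=2}^Kd_k\xi^k\\
&+\Big(2\sum_{l=0}^9\xi^l-\frac{12}\xi-\gamma\Big)\sum_{k=2}^Ke_k\xi^k\le B(1+\theta_K\xi^K).
\end{aligned}$$
The right side collects the finitely many boundary terms, bounded by means of (20). The constant $B$ does not depend on $K$ or $\xi$.

By (21), $\xi\to1$ and $\gamma\to0$ uniformly as $r\to\infty$. The second and third brackets therefore tend to $1$ and $8$, and are positive for $r\ge r_0$. By (23), the first bracket is bounded away from zero for $\xi$ close to $\xi_0$. For all such $\xi$,
$$\Theta_K\le B'(1+\Theta_K-\Theta_{K-1}),$$
with $B'$ independent of $K$ and $\xi$.

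Since $\xi>\xi_0$, we have $\Theta_K\to\infty$. Hence $\Theta_K\ge(1+1/(2B'))\Theta_{K-1}$ for all large $K$. On the other hand, $\limsup\Theta_K^{1/K}\le\xi/\xi_0$. Letting $\xi\downarrow\xi_0$ gives a contradiction. So (7) is impossible. ■
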